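# The Price of Expert Shift in Interactive Imitation Learning: Minimax Bounds under Noisy & Intermittent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot whose human expert may change strategy has to keep asking questions after it has learned the task. We determine what this costs for every countable policy class with discrete actions. In our model, states are chosen adaptively, a wrong action costs 1, and a question costs $\lambda$. The human volunteers labels at rate $c$, and each label is wrong with probability at most $\eta\le1/4$. The expert shifts at most $S$ times in $T$ rounds, with $S$ known. Up to one logarithmic factor, the minimax cost equals the cost of relearning after announced shifts plus
$$\min\{T,\ \lambda T,\ \sqrt{\lambda\kappa ST},\ \kappa S/c\}.$$
Here $\kappa-1$ is the *camouflage dimension* of the class, which measures how long a new policy can pass for noise on an old one. The upper bound comes from a wrapper around any learner for a fixed expert, and its logarithm is necessary for some classes. With exact labels, $\kappa=1$ and the bounds match up to universal constants. With binary actions and a fixed positive noise bound, $\kappa$ is of the order of the Littlestone dimension. In that case no query rule improves on the worst-case cost of asking at random by more than a logarithmic factor.

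## 1 Introduction

In interactive imitation learning (IL), a robot can request expert labels at the states it visits (Ross et al., 2011). Human attention is expensive, so practical methods use a *gate* that asks only when the robot is uncertain (Menda et al., 2019). For a fixed expert, theory supports this approach: gating can reduce the number of questions to polylogarithmic in the deployment length, even with noisy labels (Sekhari et al., 2023).

Zhao et al. (2025) observe that such gates can fail when the expert changes strategy, because the robot stays confident in an outdated policy. Their method, ConformalDAgger, tracks the errors revealed by intermittent human feedback and asks more often when these errors grow. Their theory concerns the coverage of prediction intervals. It leaves open the question behind their experiments: *how many mistakes and questions does an unannounced shift cost, and how much of that cost can a gate save?*

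We answer this question up to a logarithmic factor, for discrete actions, bounded label noise, and environments that react to the interaction. The obstacle is that a shift can look exactly like noise. The environment can lead the robot through states on which the labels of a randomly chosen new policy have the same law as noisy labels of the old one. It can then repeat this pattern many times, with only one repetition being a real shift. The camouflage dimension counts the errors that can be hidden in this way.

Our first contribution is to show that, beyond the cost of relearning, this obstacle determines the minimax cost for every class (Theorem 1). Our second is RefitDAgger, which attains the upper bound. It restarts an arbitrary base learner when a refitted policy explains too many of that learner's recent errors.

The theorem shows that noise and shift compound. Consider a table of $d$ binary decisions and a long deployment, with unit costs and no volunteered labels. Noise alone costs $O(d\log T)$, and one shift alone costs $\Theta(\sqrt T)$. Constant noise together with one shift costs $\Omega(\sqrt{dT})$, which asking at random nearly attains.

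## 2 Related Work

**Interactive IL and Selective Sampling.** Sekhari et al. (2023) bound the number of questions to a fixed noisy expert through the eluder dimension. Balakrishna et al. (2019) analyze regret against a converging supervisor. For changing targets, Moroshko & Crammer (2014) give upper bounds for selective sampling with linear classifiers, and Hanneke et al. (2015) treat noise-free drift with i.i.d. instances. Asking at random is the basis of label-efficient prediction (Cesa-Bianchi et al., 2005). To our knowledge, no earlier work gives nearly matching bounds on the cost of shift for every class.

**Monitoring and Restarting.** Our test follows the likelihood-ratio approach to change detection (Lorden, 1971). Black-box restart schemes are used in non-stationary reinforcement learning (Wei & Luo, 2021). Cao (2026) studies the minimax delay in detecting a rise in error rate with paid labels and finitely many request types. In our hard instances, the observed error rate does not rise while the shift is hidden.

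**Mistake Trees.** The camouflage dimension is a weighted form of the dimension of Littlestone (1988). Unequal mistake costs and unbalanced trees appear in Helmbold et al. (2000) and Zhang & Chaudhuri (2016). We center the tree at a policy and use the noise level as an edge weight. The proof of Lemma 1 builds on the branching-expert constructions of Cesa-Bianchi et al. (1996) and Ben-David et al. (2009).

## 3 The Minimax Cost of Expert Shift

**Setting.** The state set $\mathcal X$, the action set $\mathcal A$, and the policy class $\Pi\subseteq\mathcal A^{\mathcal X}$ are countable, with $|\Pi|\ge2$. Fix $\lambda>0$, $c\in[0,1]$, and $\eta\in[0,1/4]$. Each round $t=1,\dots,T$ has three steps.

1. The environment chooses a state $x_t$, an expert policy $\pi_t\in\Pi$, and a label distribution with mass at least $1-\eta$ on $\pi_t(x_t)$.
2. The robot sees $x_t$. It either asks, at cost $\lambda$, or plays an action $a_t$, at cost $\mathbf 1\{a_t\ne\pi_t(x_t)\}$.
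3. Independently, the human volunteers with probability $c$. If the robot asked or the human volunteered, a fresh label $y_t$ is drawn from that distribution and revealed.

Both sides may randomize, and both see the transcript of earlier states, decisions, and revealed labels. The states may therefore react to the robot's actions and to human interventions.

A *shift* is a round $t\ge 2$ with $\pi_t\ne\pi_{t-1}$. Let $V_S(T)$ be the minimax expected cost over environments with at most $S$ shifts. The robot knows $\Pi,T,S,\lambda,c$, and $\eta$.

**Background: Announced Shifts.** Let $1\le S\le T$ and $L=\lfloor T/S\rfloor$. If shifts were announced, the robot could restart a learner at every shift and every $L$ rounds, at total cost $O(SV_0(L))$. This is unavoidable, because the environment can pose $S$ unrelated problems in a row. We want to know what must be added when shifts are not announced.

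**Camouflage Dimension.** Fix $\pi^\circ\in\Pi$ and a nonempty $F\subseteq\Pi$. A *$\pi^\circ$-tree for $F$* is a finite rooted tree in which each internal node carries a state $x$ and has two outgoing edges:

- a *conforming* edge of weight $\eta$, labeled $\pi^\circ(x)$;
- a *deviating* edge of weight 1, labeled with some other action.

The states and labels along each root-to-leaf path must agree with some policy in $F$. The *value* of the tree is the least total weight of such a path. Let $\Phi_{\pi^\circ}(F)$ be the supremum of the values of these trees, and define
$$D_\eta=\sup_{\pi^\circ\in\Pi}\Phi_{\pi^\circ}(\Pi),\qquad \kappa=1+D_\eta .$$
We call $D_\eta$ the camouflage dimension. Note that $D_0=0$. With the convention $1/0=\infty$, write
$$M(k)=\min\Big\{T,\ \lambda T,\ \sqrt{\lambda kST},\ \frac{kS}{c}\Big\},\qquad
\Gamma=\begin{cases}1,&\eta=0,\\ \kappa\log_2(256L),&\eta>0.\end{cases}$$

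**Theorem 1.** *In the setting above, for every class $\Pi$ and all $1\le S\le T$,*
$$\max\Big\{S\,V_0(L),\ \frac{M(\kappa)}{1024}\Big\}\ \le\ V_S(T)\ \le\ 312\,S\,V_0(L)+72\,M(\Gamma).$$

The two sides differ by a factor $O(\log 2L)$ in general. The factor is $O(\sqrt{\log 2L})$ if $c=0$, and a universal constant if $\eta=0$. Appendix A proves the upper bound and Appendix B the lower bound.

## 4 RefitDAgger: Testing Whether Errors Have an Explanation

**Setup.** Let $\mathcal B$ be any learner whose expected cost over $L$ rounds is at most $B$ in every environment without shifts. We audit its proposed actions at rate $r$. Each proposal then receives a label with probability $p=c+r-cr$.

**Scoring an Explanation.** Put $w=\log_2(1/\eta)$, or $w=1$ if $\eta=0$. For a proposal $a_t$ with label $y_t$, give each policy the score
$$g_t(\pi)=\mathbf 1\{y_t=\pi(x_t)\ne a_t\}-w\,\mathbf 1\{y_t=a_t\ne\pi(x_t)\}.$$
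A policy gains when it predicts a correction and loses when it contradicts a confirmed action.

> **Algorithm 1: RefitDAgger.** Start each epoch with a fresh copy of $\mathcal B$ and an empty log. In each round, pass $x_t$ to $\mathcal B$.
>
> 1. If $\mathcal B$ asks and this would bring its spending on questions above $8B$, play any action and end the epoch. If it asks within this budget, ask and forward the label.
> 2. If $\mathcal B$ proposes $a_t$, then with probability $r$ ask, and forward the answer to $\mathcal B$ with probability $c$. Otherwise play $a_t$ and forward any volunteered label. Whenever a label was obtained in this step, log $(x_t,a_t,y_t)$.
> 3. End the epoch if it has lasted $L$ rounds, or if some $\pi\in\Pi$ has total score above $\theta=8pB+\Gamma$ on a suffix of the log.

**Proposition 1.** *If $\Gamma<\infty$ and $p>0$, then in every environment with at most $S$ shifts, Algorithm 1 has expected cost at most*
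$$312\,SB+71\,S\Gamma/p+\lambda rT.$$

*Practical Note: What Must Be Computed.* Step 3 solves one cost-sensitive classification problem per suffix. The dimension enters only through the threshold, and any upper bound on it can be used in $\Gamma$.

## 5 Consequences for Gating

The propositions in this section are proved in Appendix C. The examples use the bound
$$V_0(T)\le\lambda|\mathcal X|\,\big\lceil8\ln(T|\mathcal X|)\big\rceil+1\tag{1}$$
for finite $\mathcal X$. To obtain it, ask on the first $\lceil8\ln(T|\mathcal X|)\rceil$ appearances of each state, and afterwards play the most frequent answer. By Azuma–Hoeffding and a union bound, all these votes are correct with probability at least $1-1/T$.

**Takeaway 1: With exact labels, the monitoring cost does not depend on the class.** For $\eta=0$, Theorem 1 gives $V_S(T)=\Theta(SV_0(L)+M(1))$. In this case the proof also works when Step 3 simply counts logged errors. This supports the use of a scalar error signal to detect shifts, as proposed by Zhao et al. (2025).

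**Takeaway 2: With binary actions and constant noise, asking at random is nearly minimax optimal.**

**Proposition 2.** *Let $|\mathcal A|=2$ and $\eta>0$, and let $\Pi$ have Littlestone dimension $d$. Then $\eta d\le D_\eta\le d$. For all $1\le S\le T$, some robot that asks independently with a fixed probability in each round has worst-case cost $O(\eta^{-1}\log 2L)\cdot V_S(T)$.*

For example, let $\Pi$ contain all binary policies on $d$ states. No path in a tree can repeat a state, so the all-conforming path shows that $D_\eta=\eta d$. Take $\lambda=1$, $c=0$, and $T\ge\max\{2,d^3\}$. Theorem 1 and (1) give the following costs.

| | exact labels | noise bound $\eta>0$ |
|---|---|---|
| no shift | $O(d\log T)$ | $O(d\log T)$ |
| one shift | $\Theta(\sqrt T)$ | $\widetilde\Theta\big(\sqrt{(1+\eta d)T}\big)$ |

**Takeaway 3: Informative corrections can keep monitoring cheap under noise.** Let the policies be the $d$-bit strings, and let the action at state $i\in\{1,\dots,d\}$ be the first $i$ bits. The Littlestone dimension is $d$. After a deviating edge at state $i$, the labels at states $j\le i$ are determined, and conforming labels at states $j>i$ are impossible. That edge therefore ends in a leaf, so $\kappa\le2$. By (1), $V_S(T)=\widetilde O\big((\lambda d+1)S+\sqrt{\lambda ST}\big)$. Thus the Littlestone dimension cannot replace $D_\eta$ in Theorem 1.

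**Takeaway 4: Under noise, feedback need not reveal how often to audit.**

**Proposition 3.** *Let $c=0$, $2\le D_\eta<\infty$, and $S\ge2$. Suppose a robot asks at most $Q$ questions in expectation in every environment without shifts, where $Q$ is an integer with $D_\eta/\eta\le Q\le T/8$. Then some environment with at most $S$ shifts forces $\Omega(\min\{\eta T,\ SD_\eta T/Q\})$ expected mistakes.*

Fix a binary class and noise level of this kind, and let $\lambda=1$. A robot with cost $\widetilde O(\sqrt T)$ when there is no shift must pay $\widetilde\Omega(S\sqrt T)$ for $2\le S\le\sqrt T$. A robot that knows $S$ pays $\widetilde O(\sqrt{ST})$, by the proof of Proposition 2. Knowledge of $S$ is therefore necessary in Theorem 1.

**Takeaway 5: The logarithm in the upper bound cannot be removed.**

**Proposition 4.** *Let $\eta=1/4$, $\lambda=1$, and $c=0$. For every large $T$, there is a finite binary class with $\kappa\le3$ and $V_0(T)=o(\sqrt T)$, but $V_1(T)=\Omega(\sqrt{T\log T})$.*

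**Takeaway 6: For some classes, camouflage works even with i.i.d. states.**

**Proposition 5.** *Let $\eta=1/4$, $\lambda=1$, $c=0$, and $2+\log_2(T+1)\le d\le T/16$. Let the states $(v,v')$ be i.i.d. uniform on $\mathbb F_2^d\times\mathbb F_2^d$, and let $\Pi$ consist of the maps $\langle z,v\rangle\langle z',v'\rangle$. Without shifts, cost $O(d)$ is achievable. With at most one shift, every robot has worst-case cost $\Omega(\sqrt{dT/\log T})$, even if the shift time and noise rates are fixed in advance.*

## 6 Conclusion

Up to a logarithmic factor, unannounced expert shifts add a cost governed by one combinatorial dimension. A refitting test attains this cost on top of any learner for a fixed expert.

The theorem takes $V_0$ as given and does not characterize it. It concerns discrete actions and the 0–1 loss, so continuous control would need a scale-sensitive version. Its lower bound for arbitrary classes uses environments that react to feedback. A characterization for i.i.d. states remains open.

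## References

- A. Balakrishna et al. On-policy robot imitation learning from a converging supervisor. CoRL, 2019.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- Y. Cao. The cost of selective labeling in sequential risk monitoring. arXiv:2611.00576, 2026.
- N. Cesa-Bianchi, Y. Freund, D. Helmbold, M. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 1996.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. ALT, 2015.
- D. Helmbold, N. Littlestone, P. Long. On-line learning with linear loss constraints. *Information and Computation*, 2000.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
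- K. Menda, K. Driggs-Campbell, M. Kochenderfer. EnsembleDAgger: A Bayesian approach to safe imitation learning. IROS, 2019.
- E. Moroshko, K. Crammer. Selective sampling with drift. AISTATS, 2014.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- C. Zhang, K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. COLT, 2016.
- M. Zhao, R. Simmons, H. Admoni, A. Ramdas, A. Bajcsy. Conformalized interactive imitation learning: Handling expert shift and intermittent feedback. ICLR, 2025.

# Appendix

## A Proof of Proposition 1 and the Upper Bound

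We first bound the score that noise alone can give to any policy.

**Lemma 1.** *Fix $\pi^\circ\in\Pi$. Let $(x_j,y_j)$ be an adaptively generated sequence of at most $L$ pairs, such that $y_j\ne\pi^\circ(x_j)$ has probability at most $\eta$ given $x_j$ and the past. Compute scores with $a_j=\pi^\circ(x_j)$. With probability at least $7/8$, every $\pi\in\Pi$ has total score at most $\Gamma$ on every interval.*

*Proof.* If $\eta=0$, no score is positive. So assume $\eta>0$ and $D_\eta<\infty$. Write $\Phi=\Phi_{\pi^\circ}$ and $F_{x,y}=\{\pi\in F:\pi(x)=y\}$. For $y\ne\pi^\circ(x)$, joining two trees under a new root gives
$$\Phi(F)\ge\min\{\eta+\Phi(F_{x,\pi^\circ(x)}),\ 1+\Phi(F_{x,y})\}\tag{2}$$
whenever both subclasses are nonempty.

Say that $F$ *watches* $x$ if $F_{x,\pi^\circ(x)}$ is empty or $\Phi(F_{x,\pi^\circ(x)})\le\Phi(F)-\eta$. If $F$ does not watch $x$, then (2) gives $\Phi(F_{x,y})\le\Phi(F)-1$ for every $y\ne\pi^\circ(x)$ with $F_{x,y}$ nonempty.

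Fix a starting index and put $\rho=1/(L+1)$. We evolve a population of weighted subclasses, beginning with $\Pi$ at mass 1. On a pair $(x,y)$, each member $F$ of mass $\mu$ is replaced as follows, and empty classes are dropped.

- If $F$ watches $x$ and $y\ne\pi^\circ(x)$, it becomes $F$ with mass $2\mu$.
- If $F$ watches $x$ and $y=\pi^\circ(x)$, it splits into $F_{x,y}$ with mass $(1-3\eta)\mu$ and $F$ with mass $\eta\mu$.
- If $F$ does not watch $x$, it splits into $F_{x,y}$ with mass $\rho\mu$ and $F$ with mass $(1-\rho)\mu$.

Since $2\eta+(1-\eta)(1-2\eta)\le1$, the total mass is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $7/8$ it stays below $8L$ for all starting indices. Assume this event.

Fix $\pi$ and an interval. Follow the line of descent that passes to $F_{x,y}$ in exactly two cases:

- (a) $F$ watches $x$ and $y=\pi(x)=\pi^\circ(x)$;
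- (b) $F$ does not watch $x$ and $y=\pi(x)\ne\pi^\circ(x)$.

Every class on this line contains $\pi$. If (a) occurs $f$ times and (b) occurs $b$ times, then $\eta f+b\le D_\eta$, because $\Phi$ stays nonnegative.

Let $H$ count the steps with $y=\pi(x)\ne\pi^\circ(x)$, and let $R$ count those with $y=\pi^\circ(x)\ne\pi(x)$. The score of $\pi$ is $H-wR$. The final mass on the line is at least
$$2^{H-b}\,\eta^{R}\,(1-3\eta)^f\,\rho^b\,(1-\rho)^L .$$
By convexity, $1-3\eta\ge2^{-8\eta}$ on $[0,1/4]$. Also $(1-\rho)^L\ge1/e$. Comparing the mass with $8L$ gives
$$H-wR\le b\log_2(2L+2)+8\eta f+\log_2(8eL)\le(1+D_\eta)\log_2(256L).\qquad\square$$

*Proof of Proposition 1.*

**Number of epochs.** Call an epoch *false* if the expert is constant during it and it ends through the budget or the score test. Condition on the history before an epoch and on the policy $\pi^\circ$ in its first round.

Consider a modified run that agrees with the real one until the expert would shift, the epoch would end, or time would run out. From then on it keeps $\pi^\circ$, gives exact labels, and lets this copy of $\mathcal B$ complete $L$ rounds with all its questions answered.

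Proposals of $\mathcal B$ receive forwarded labels independently with probability $c$. The remaining audits can be simulated by its environment. So $\mathcal B$ faces a valid environment without shifts, and its expected cost is at most $B$. Each of the following therefore has probability at most $1/8$ in the modified run:

- $\mathcal B$ spends more than $8B$ on questions, by Markov's inequality.
- More than $8pB$ wrong proposals are logged, by Markov's inequality.
- Some policy scores above $\Gamma$ on an interval of the logged correct proposals. Lemma 1 applies because these rounds are selected before their labels are drawn.

Each wrong proposal adds at most 1 to a score. If none of the three events occurs, the epoch is not false. Hence each epoch is false with conditional probability at most $3/8$.

Let $N$ be the number of epochs. At most $T/L\le2S$ epochs have length $L$, at most $S$ contain a shift, and at most one is cut off at time $T$. All others are false. Thus $\mathbb EN\le3S+1+\frac38\mathbb EN$, which gives $\mathbb EN\le7S$.

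**Mistakes.** Cut the epochs at the shifts. This gives at most $N+S$ intervals, each with a constant expert. On each interval that expert's score is at most $\theta+1$, since the test did not fire before the epoch's last round. Therefore
$$\sum_{t\text{ logged}}g_t(\pi_t)\le(N+S)(\theta+1).$$
A correct proposal contributes 0 to this sum. A wrong proposal is logged with probability $p$, and its conditional mean score is then at least $1-\eta-\eta w\ge1/4$. The expected number of wrong proposals is thus at most
$$\frac4p\cdot8S\,(8pB+\Gamma+1)\le256\,SB+64\,S\Gamma/p .$$

**Total.** In expectation, questions from $\mathcal B$ cost at most $56SB$ and audits cost at most $\lambda rT$. The arbitrary actions in Step 1 cost at most $7S\le7S\Gamma/p$. Adding these terms proves the claim. $\square$

*Proof of the upper bound in Theorem 1.* Never asking costs at most $T$, and always asking costs $\lambda T$. This covers the cases $M(\Gamma)\in\{T,\lambda T\}$, including $\Gamma=\infty$. Otherwise apply Proposition 1 and let $B\downarrow V_0(L)$. If $M(\Gamma)=\Gamma S/c$, take $r=0$. If $M(\Gamma)=\sqrt{\lambda\Gamma ST}$, take $r=\sqrt{\Gamma S/(\lambda T)}\le1$ and use $p\ge r$. $\square$

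## B Proof of the Lower Bound

**Concatenation.** We have
$$V_{S_1+S_2+1}(T_1+T_2)\ge V_{S_1}(T_1)+V_{S_2}(T_2).\tag{3}$$
To see this, play a nearly worst environment for the first $T_1$ rounds. Given the transcript, the robot's continuation is again a robot, so play a nearly worst environment against it. The junction uses at most one shift. Since $V_S(T)$ is nondecreasing in $S$ and $T$, (3) gives $V_S(T)\ge SV_0(L)$.

**Visits.** Fix an integer $m\ge1$ with $(m-1)c\le1/2$. In a *visit*, the environment holds the state and the expert fixed until a label is revealed or $m$ rounds have passed.

**Lemma 2.** *Condition on information that includes the transcript and the state at the start of a visit. If every action is wrong with conditional probability at least $u$, then the visit has conditional expected cost at least $\frac12\min\{\lambda,mu\}$.*

*Proof.* Until a label arrives, the robot's decisions are conditionally independent of the correct action. Independently, with probability at least $1/2$, the human does not volunteer in the first $m-1$ rounds. On that event the robot either asks or acts $m$ times. $\square$

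**Lemma 3.** *Let $n\ge1$ be an integer with $nm\le T$. If $k=1$ or $1\le k<D_\eta$, then $V_1(T)\ge\frac1{64}\min\{\lambda n,mn,mk\}$.*

*Proof.* Each environment below uses at most $n$ visits. Afterwards it keeps its current expert and gives exact labels.

**A plain shift.** For $k=1$, take two policies that differ at a state $x$, and visit $x$ a total of $n$ times with exact labels. Draw $J$ uniformly from $\{1,\dots,2n\}$, and shift at the start of visit $J$ if $J\le n$.

For $j\le n$, the event $J\ge j$ has probability at least $1/2$. Given this event and the transcript, $J=j$ has probability between $1/(2n)$ and $1/2$. By Lemma 2 the cost is at least $\frac n4\min\{\lambda,m/(2n)\}$, which suffices.

**A camouflaged shift.** For $1\le k<D_\eta$, we have $\eta>0$. Take a $\pi^\circ$-tree of value at least $k$. We will choose $\beta\in[\eta,1/4]$ and positive integers $\ell,K$ such that
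$$\ell\le k/(4\beta),\qquad K\ell\le n,\qquad \beta=\eta\ \text{ if }K>1 .$$

A *pass* is a walk from the root that takes each deviating edge independently with probability $\beta$. It makes one visit at each internal node it meets, and stops at a leaf or after $\ell$ visits. A label revealed during a visit is the label of the edge taken next.

The first $\ell$ steps have expected weight at most $2\beta\ell\le k/2$. By Markov's inequality they reach a leaf with probability at most $1/2$. So a pass has at least $\ell/2$ visits in expectation.

Draw $J$ uniformly from $\{1,\dots,K\}$ and run $J$ passes.

- In passes before $J$, the expert is $\pi^\circ$. Each edge is drawn when its label is revealed, or at the end of the visit if no label is revealed. Deviating labels are noise of rate $\beta=\eta$.
- In pass $J$, the whole walk is drawn in advance. The expert shifts to a policy that agrees with the walk, and labels are exact.

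This is a valid environment with at most one shift, and the two kinds of pass have the same observable law.

Consider a visit in pass $i$. Condition on $J\ge i$, on all earlier edges, and on the transcript. The correct action is the deviating one with probability $\beta/(K-i+1)\in[\beta/K,1/4]$, and it is the conforming one otherwise. So Lemma 2 applies with $u=\beta/K$. Since $\mathbb EJ\ge K/2$, the expected number of visits is at least $K\ell/4$. Hence
$$V_1(T)\ge\tfrac18\min\{\lambda K\ell,\ m\ell\beta\}.\tag{4}$$

If $n\le k/(4\eta)$, take $K=1$, $\ell=n$, and $\beta=\min\{1/4,\,k/(4n)\}$. Otherwise take $\beta=\eta$, $\ell=\lfloor k/(4\eta)\rfloor\ge1$, and $K=\lfloor n/\ell\rfloor$, so that $K\ell\ge n/2$ and $\ell\eta\ge k/8$. In both cases (4) gives the claim. $\square$

*Proof of the lower bound in Theorem 1.* First let $S=1$, and take $k$ as in Lemma 3. Set
$$m=\Big\lceil\min\big\{T,\ 1/(2c),\ \sqrt{\lambda T/k}\big\}\Big\rceil,\qquad n=\lfloor T/m\rfloor .$$
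Then $mn\ge T/2$ and $mk\ge M(k)/2$. If $m=1$, then $\lambda n=\lambda T$. Otherwise $m\le2\sqrt{\lambda T/k}$, so $\lambda n\ge\frac14\sqrt{\lambda kT}$.

Lemma 3 now gives $V_1(T)\ge M(k)/256$. Let $k$ tend to $\max\{1,D_\eta\}$, which is at least $\kappa/2$. This yields $V_1(T)\ge M(\kappa)/512$.

For general $S$, use (3) to concatenate $s=\lceil S/2\rceil$ one-shift problems of length $\lfloor T/s\rfloor\ge T/(2s)$. This uses at most $2s-1\le S$ shifts. Each term in the minimum defining $M$ loses at most a factor of 2, so $V_S(T)\ge M(\kappa)/1024$. $\square$

## C Proofs for Section 5

*Proof of Proposition 2.* With two actions, a Littlestone tree is a $\pi^\circ$-tree for every $\pi^\circ$, so $D_\eta\ge\eta d$. If $d=\infty$, Theorem 1 shows that always asking or never asking is optimal up to a constant. So assume $d<\infty$.

At each node of a $\pi^\circ$-tree, one of the two edges lowers the Littlestone dimension of the consistent subclass. Following such edges gives a path of length at most $d$. Hence $D_\eta\le d$.

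We use the following result of Ben-David et al. (2009). There are at most $(L+1)^d$ deterministic predictors, each depending only on the states seen so far, such that on any sequence of at most $L$ states, every policy in $\Pi$ agrees throughout with one of them.

Suppose the expert is a fixed $\pi^\circ$ and labels arrive independently at rate $p$. Advance the predictors only on labeled rounds. Play their weighted majority, and halve a predictor's weight whenever it disagrees with a label.

Let $Z$ be the total weight divided by the weight that $\pi^\circ$ would have. Initially $Z\le(L+1)^d$, and always $Z\ge1$. On a labeled round, let $\varphi$ be the fraction of weight that disagrees with $\pi^\circ$. Then $Z$ is multiplied by $1-\varphi/2$ if the label is correct, and by $1+\varphi$ otherwise. So $\ln Z$ falls by at least $\varphi/8$ in conditional expectation.

A mistake requires $\varphi\ge1/2$. Thus labeled rounds contain at most $16d\ln(L+1)$ mistakes in expectation, and all rounds together contain at most $B=16d\ln(L+1)/p$.

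Now ask independently with probability $r$, and treat the answers as volunteered labels, so that the total rate is $p=c+r-cr$. Run Algorithm 1 on this learner with no further audits. By Proposition 1, the cost is $\lambda rT+O(Sd\log(2L)/p)$. Choosing $r$ as in Appendix A, or $r\in\{0,1\}$ in the trivial cases, gives $O(M(d)\log2L)$. Finally, Theorem 1 gives $V_S(T)\ge\eta M(d)/1024$. $\square$

*Proof of Proposition 3.* Use the passes of Lemma 3 with
$$k=D_\eta/2,\quad\beta=\eta,\quad n=8Q,\quad m=\lfloor T/n\rfloor,\quad\ell=\lfloor k/(4\eta)\rfloor,\quad K=\lfloor n/\ell\rfloor .$$
Run all $K$ passes. Make a uniformly random set of $s=\min\{K,\lfloor S/2\rfloor\}$ of them real shifts, and return to $\pi^\circ$ after each one.

The transcript is independent of this set and has the same law as when no pass is real. So the robot asks at most $Q$ questions in expectation. There are at least $K\ell/2\ge2Q$ visits in expectation, so at least $Q$ of them, in expectation, consist of $m$ actions.

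Each of these actions is wrong with conditional probability at least $\eta s/K$. Since $Qm\ge T/16$ and $\eta/K\ge k/(8n)$, the expected number of mistakes is at least
$$\frac T{16}\min\Big\{\eta,\ \frac{SD_\eta}{384\,Q}\Big\}.\qquad\square$$

*Proof of Proposition 4.* Let $k=\lfloor\frac18\log_4T\rfloor$, and choose a prime $q\in[4^{k+1},2\cdot4^{k+1}]$. Let $\mathcal X=\{1,\dots,k\}\times\mathbb F_q$. The class consists of the zero policy and the indicators of the $q^2$ *lines*, meaning the graphs of affine maps.

Two points determine a line, so the Littlestone dimension is at most 2 and $\kappa\le3$. By (1), $V_0(T)=O(T^{1/8}\log^2T)$.

Put $m=\lceil\sqrt{T/k}\rceil$ and $K=2\lfloor T/(2mkq)\rfloor$. A pass now visits all $kq$ points, column by column. Each visit has an independent Bernoulli$(1/4)$ bit, which is its label if the robot asks. The expert is zero until a uniformly random pass $J\le K$. At the start of that pass it shifts to a uniformly random line, and the bits on this line are set to 1.

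Consider the visit to a point $x$ in column $j$ during a pass $i\le K/2$. Let $h$ denote the earlier bits and transcript, and let $P_0$ be their law without a shift. Let $N_x$ count the lines through $x$ whose $j-1$ earlier bits in this pass all equal 1, and put $\Lambda=4^{j-1}N_x/q$. Then
$$P(h,\ J>i)\ge\frac{P_0(h)}2,\qquad P(h,\ J=i,\ x\text{ on the line})=\frac{P_0(h)\,\Lambda}{Kq}.$$
The correct action is 0 on the first event and 1 on the second.

The $q$ lines through $x$ are disjoint elsewhere, so $N_x\sim\mathrm{Bin}(q,4^{1-j})$ under $P_0$. Thus $\Lambda$ has mean 1 and variance at most $1/16$. Chebyshev's inequality gives $P_0(\Lambda\ge1/2)\ge3/4$.

For such $h$, asking contributes at least $P_0(h)/2$ to the expected cost, and acting $m$ times contributes at least $mP_0(h)/(2Kq)$. Summing over $h$ and over the $Kkq/2$ visits gives
$$V_1(T)\ge\tfrac3{16}\min\{Kkq,\ mk\}=\Omega(\sqrt{Tk}).\qquad\square$$

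*Proof of Proposition 5.* The policies are polynomials of degree at most 2 over $\mathbb F_2$, so distinct ones differ on at least a quarter of the states. Without a shift, the expert therefore beats any other policy by at least $1/8$ per label in conditional expectation. By Azuma–Hoeffding and a union bound over at most $4^d$ policies, the best fit to the first $O(d+\log T)=O(d)$ labels is correct with probability at least $1-1/T$. Committing to it gives cost $O(d)$.

For the lower bound, put $k=\lfloor(d-2)/\log_2(T+1)\rfloor\ge1$. Each nonempty sum of the vectors $v_t$ vanishes with probability $2^{-d}$. So with probability at least $1-2(T+1)^k2^{-d}\ge1/2$, any $k$ of the $v_t$ are linearly independent, and so are any $k$ of the $v'_t$. Fix such a state sequence. For uniform $z,z'$, the policy's values on any $k$ rounds are i.i.d. Bernoulli$(1/4)$.

Take $K=\lfloor\frac12\sqrt{T/k}\rfloor$ disjoint windows of length $W=\lfloor T/K\rfloor$, and compare two environments.

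- In the first, the expert is zero and the labels are i.i.d. Bernoulli$(1/4)$.
- The second agrees with the first until the start of a uniformly random window. It then shifts to uniform $z,z'$ and gives exact labels.

As long as the robot has asked fewer than $k$ questions in the chosen window, the two transcripts have the same law through that window. During this time, each action in the second environment is wrong with probability at least $1/4$.

Let $f$ be the probability, in the first environment, that a uniformly random window contains at least $k$ questions. The two expected costs sum to at least
$$fKk+\tfrac14(1-f)(W-k)\ge\tfrac14\sqrt{Tk},$$
where we used $k\le T/16$. Averaging over state sequences, one of the two environments has expected cost at least $\sqrt{Tk}/16=\Omega(\sqrt{dT/\log T})$. $\square$
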